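\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bk}{\bar{\kappa}}
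\newcommand{\inn}{\mathrm{in}}
\newcommand{\fin}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{\textbf{Grid Based Nonlinear Filtering from Simulated Data:}\\
\textbf{A Sharp Threshold for Time Uniform Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A grid based filter is commonly run with a transition matrix obtained by counting transitions along one simulated trajectory. We determine how long this trajectory has to be. Consider a stationary, uniformly ergodic Markov process on a cube, with a bounded transition density, observed in conditionally Gaussian noise. Let a grid of $L_S$ cells be trained on $n\sim cL_S$ samples. We find an explicit constant $c_*$ with the following property. If $c>c_*$, the trained filter converges to the optimal filter \textit{uniformly over all times}. If $c<c_*$, it converges at each fixed time, but its average error stays bounded away from zero on every horizon longer than an explicit multiple of $\log n$. At $c_*$, the entropy rate of the trained chain equals the information rate $\cI$ of the observations, and $c_*\le e^{\cI}$. Hence a bounded number of samples per cell, and of operations per cell and time step, suffices on an infinite horizon, although the trained matrix is not a consistent estimate of the exact one. The kernel need not be continuous or positive, and the state need not be identifiable from the observations.
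\end{abstract}

\noindent\textbf{Keywords.} Nonlinear Filtering, Grid Based Filtering, Training by Simulation, Time Uniform Convergence, Sample Complexity, Sparse Markov Chains, Phase Transitions.

\section{Introduction}

Replacing the hidden state by a Markov chain on a grid turns the nonlinear filter into a matrix recursion. Pag\`es and Pham \cite{PP}, and Kalogerias and Petropulu \cite{KP}, gave conditions under which this recursion converges to the optimal filter on bounded time intervals. Their theorems concern the exact transition matrix of the quantized state. For the marginal quantization, that matrix involves the invariant law of the state and is seldom available. The algorithm recommended and tested in \cite[Section 5]{KP} is therefore a different one. A single trajectory is simulated, its transitions between cells are counted, and the resulting matrix is used at all later times. The success of this procedure is reported there as an empirical fact.

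How much simulation does the procedure need? A grid with $L_S$ cells has $L_S^2$ transition probabilities, and the errors made in estimating them are reused at every step of the filter. We show that far fewer than $L_S^2$ samples are required, and we find the exact amount. Let $\rho$ be the invariant density on the unit cube, let $\cI$ be the mutual information per time step between state and observations, and put
\begin{equation}
\cH(c)\triangleq\int\rho(x)\,\E\big\{\log\big(1+\mathrm{Poisson}(c\rho(x))\big)\big\}\,\mathrm{d}x.\label{eq:H}
\end{equation}
For a training record of length $n\sim cL_S$, the results are as follows.

\textbf{1)} If $\cH(c)>\cI$, the trained filter converges to the optimal filter uniformly over the whole time axis (Theorem \ref{thm:above}). Its matrix has at most $n=O(L_S)$ nonzero entries.

\textbf{2)} If $\cH(c)<\cI$, the filter still converges at each fixed time. However, for every $\beta>1$, its average error is bounded away from zero on all horizons $T\ge\beta\log n/(\cI-\cH(c))$ (Theorem \ref{thm:below}). A fixed horizon analysis cannot detect this failure.

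\textbf{3)} The critical number of samples per cell is at most $e^{\cI}$. For additive noise, no matrix with fewer than $e^{\cI}$ nonzero entries in each column gives an optimal filter in the long run, however it is designed (Theorem \ref{thm:sparse}).

The threshold has a simple interpretation. From a typical cell, the trained chain offers about $e^{t\cH(c)}$ likely paths of length $t$, and the observations retain a fraction $e^{-t\cI}$ of the paths offered. The main difficulty is that this count describes only typical cells and short times. The filter runs forever on one fixed random graph, which contains long deterministic stretches and other atypical regions, and the Bayes updates might drive the posterior into them. We prove that they do not (Lemma \ref{lem:deloc}).

\subsection*{Relation to the Literature}

Time uniform approximation results usually combine a small one step error with filter stability, under a two sided mixing condition \cite{DG,LO}. For filters learned from data, De Castro, Gassiat and Le Corff \cite{DGL} bound the error, uniformly in time, by the error in the estimated parameters of a finite state model. Connault \cite{Con} gives time uniform guarantees for a simulation based kernel method. Filtering from a fixed catalog of transitions is also the basis of analog data assimilation \cite{Lgu}. Budhiraja and Kushner \cite{BK} and van Handel \cite{vHavg} obtain convergence in time average without mixing, for schemes whose one step update is consistent. A small one step error is not available here, since the trained matrix sends a typical point mass to a bounded number of atoms, however fine the grid.

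The closest work we know concerns particle filters with sparse interaction \cite{WLH}. Sen and Thiery \cite{ST} prove time uniform convergence on an expander whose spectral gap is large enough, for mixing kernels and likelihoods bounded above and below. Their particles are simulated afresh at every step, and their condition is only sufficient.

Comparing an entropy with an information rate is a familiar theme in channel resolvability \cite{HV} and importance sampling \cite{CD}. Entropy also governs the mixing of sparse random chains \cite{BCS}. On a tree, the condition $\cH(c)>\cI$ is a version of the criterion of Kahane and Peyri\`ere \cite{KaP} and Biggins \cite{Big} for nondegeneracy of an additive martingale. Lemma \ref{lem:tree} uses the spine method of Lyons \cite{Lyo}, and Lemma \ref{lem:lower} uses the fractional moment method of the same literature. Our contribution is to show that this local criterion decides the behavior of the filter on the finite trained graph, at all times.

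Section 2 sets up the problem. Section 3 describes the local and the global structure of the trained chain. Section 4 establishes the threshold, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

\textit{Notation}: Logarithms are natural, $y_s^t\triangleq(y_s,\ldots,y_t)$, and $\lambda(f)\triangleq\int f\,\mathrm{d}\lambda$. The total variation norm is the $\mathcal L_1$ norm. Constants denoted by $C$ may change from line to line, but never depend on the grid or on time.

\section{System Model \& Problem Formulation}

\subsection{System Model \& Technical Assumptions}

The state $X_t$, $t\ge0$, is a Markov process in $\cZ\triangleq[0,1]^M$ with kernel $\mathcal K$. Given the state process, the observations $\y_t\in\mathbb R^N$, $t\ge1$, are independent, with
\[
\y_t\,|\,X_t\sim\mathcal N\big(\boldsymbol\mu(X_t),\mathbf C(X_t)\big).
\]

\noindent\textbf{Assumption 1: (State)} The kernel has a measurable density $\kappa(x'|x)\le\bk$. It is uniformly ergodic with invariant law $\nu$, that is, $\sup_x\|\mathcal K^t(\cdot|x)-\nu\|_{TV}\le Ce^{-at}$ for some $a>0$. Also, $X_0\sim\nu$.\medskip

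\noindent\textbf{Assumption 2: (Observations)} The maps $\boldsymbol\mu$ and $\mathbf C$ are continuous on $\cZ$, and $\mathbf C\succ\mathbf 0$.\medskip

Both assumptions are in force throughout. Note that $\bk\ge1$ and that $\nu$ has a density $\rho\le\bk$. Let $g(y|x)$ be the observation density and $h(x)\triangleq\frac12\log\det(2\pi e\mathbf C(x))$ its entropy. Then
\begin{equation}
|\log g(y|x)|\le\ell(y)\triangleq C(1+\|y\|^2),\qquad g(y|x)\le Ce^{-\|y\|^2/C}.\label{eq:g}
\end{equation}
Write $\Y_t\triangleq\sigma\{\y_1^t\}$, and use the letter $p$ for the joint and conditional densities of the observations. By Assumption 1,
\begin{equation}
\int\big|p(y_{s+k+1}^{t}|\Y_s)-p(y_{s+k+1}^{t})\big|\,\mathrm dy\le Ce^{-ak}.\label{eq:mix}
\end{equation}
The optimal filter $\pi_t$ is the law of $X_t$ given $\Y_t$. By subadditivity, the \textit{information rate} satisfies
\begin{equation}
\cI\triangleq\lim_{T\to\infty}\frac1T I(X_1^T;\y_1^T)=\inf_{T\ge1}\frac1T\E\{-\log p(\y_1^T)\}-\nu(h)<\infty.\label{eq:I}
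\end{equation}

\subsection{Prior Results \& Problem Formulation}

One theorem of filtering theory will be needed. Its hypotheses follow from Assumptions 1 and 2.

\begin{thm}\label{thm:vH}\textbf{\textup{(Filter Stability \cite[Section 5]{vH})}}
Let the state be aperiodic and positive Harris recurrent, and let the observation density be strictly positive. Then the total variation distance between the filters computed from any two initial laws tends to zero almost surely, whatever the true initial law.
\end{thm}

We also use two classical facts. The Shannon--McMillan--Breiman theorem for densities \cite{Bar} gives $-t^{-1}\log p(\y_1^t)\to\cI+\nu(h)$ almost surely. Berger's power inequality \cite{Pea} states that the numerical radius $w(A)\triangleq\sup_{\|f\|=1}|\langle f,Af\rangle|$ of an operator on a complex Hilbert space satisfies $w(A^j)\le w(A)^j$.

Divide $\cZ$ into $L_S=L^M$ equal cubes, called cells, and identify each cell with its center. The \textit{training record} $X_0',\ldots,X_{n-1}'$ is a copy of the state process, independent of everything else. Let $v_i$ be the cell of $X_i'$. Indices are read modulo $n$. This adds one transition, from the last sample to the first, and ensures that every visited cell has a successor. Unvisited cells are discarded.

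\begin{defn}\textbf{(Trained Filter)}
For visited cells $v,w$, let
\[
d(v)\triangleq\#\{i:v_i=v\},\qquad\hn(v)\triangleq\frac{d(v)}n,\qquad\bP(w,v)\triangleq\frac{\#\{i:v_i=v,\ v_{i+1}=w\}}{d(v)}.
\]
With $\boldsymbol\Lambda_t\triangleq\mathrm{diag}(g(\y_t|v))_v$, the trained filter is
\begin{equation}
\bE_0\triangleq\hn,\qquad\bE_t\triangleq\boldsymbol\Lambda_t\bP\bE_{t-1},\qquad\hp_t\triangleq\bE_t/\|\bE_t\|_1.\label{eq:filter}
\end{equation}
\end{defn}

This is the marginal filter of \cite{KP}, with an estimated matrix. For a continuous, possibly vector valued function $\phi$ on $\cZ$, its error is
\[
\varepsilon_t(\phi)\triangleq\E\big\{\|\hp_t(\phi)-\pi_t(\phi)\|\ \big|\ X_0',\ldots,X_{n-1}'\big\}.
\]
For $\phi(x)=x$, this is the mean distance from the MMSE estimate of the state. We study $\varepsilon_t(\phi)$, which is a function of the record, in the regime
\[
L\to\infty,\qquad n/L_S\to c\in(0,\infty).
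\]

\begin{rem}
Every entry of the exact transition matrix is at most $\bk/L_S$, whereas column $v$ of $\bP$ has at most $d(v)$ nonzero entries. Thus a typical trained column is asymptotically singular with respect to the exact column.\fin
\end{rem}

\section{Trained State Quantizations}

Given the record, let $Z_t$ be the Markov chain with matrix $\bP$, and write $Pf(v)\triangleq\sum_w\bP(w,v)f(w)$. The law $\hn$ is invariant. We use $\sP,\sE$ for the chain started from $\hn$, and $\sP_v,\sE_v$ for the chain started from $v$. The \textit{trained graph} has the visited cells as vertices, and one edge from $v_i$ to $v_{i+1}$ for each index $i$. Walks, paths and cycles are directed.

\subsection{Local Structure}

Let $\cT$ be the following random labeled tree. The root has a label with law $\nu$. A node with label $x$ has $1+\mathrm{Poisson}(c\rho(x))$ children, with independent labels of law $\mathcal K(\cdot|x)$. A walk which starts at the root and moves to a uniformly chosen child sees a copy of the state process. By \eqref{eq:H}, the entropy of its choices is $\cH(c)$ per step.

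The record defines a similar tree $\cT(i)$, with root $i$. A node with index $j$ has label $X_j'$, and its children are the indices $j'+1$ such that $v_{j'}=v_j$. The child $j+1$ is listed first, and the others in a uniformly random order, independently at each node. When the labels are quantized, the walk down $\cT(i)$ becomes the chain $Z$ started from $v_i$. If $F$ is a function of unordered labeled trees, $F(v_i)$ denotes its value on the quantized tree.

\begin{lem}\label{lem:local}\textbf{\textup{(Local Limit)}}
Let $F$ be bounded, depend on finitely many generations, and be continuous in the labels. Then $\hn(F)\to\E\{F(\cT)\}$ in probability.
\end{lem}
\begin{proof}See Appendix A.\end{proof}

\subsection{Global Structure}

Lemma \ref{lem:local} leaves a small set of exceptional cells uncontrolled. The next result shows that the chain cannot linger in \textit{any} small set, even one chosen with knowledge of the record.

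\begin{lem}\label{lem:graph}\textbf{\textup{(Escape from Small Sets)}}
For every $\epsilon>0$ there are $C\ge1$ and $\theta,\eta_0\in(0,1)$ such that, for large $L$, the following hold with probability at least $1-\epsilon$.
\begin{itemize}
\item[(i)] Every walk $z_1,\ldots,z_T$ in the trained graph satisfies $\sum_{t=1}^Td(z_t)\le CT+\log L_S$.
\item[(ii)] If $\hn(\cS)\le\eta_0$, then $\sP(Z_0,\ldots,Z_j\in\cS)\le Ce^{-4\theta j}$ for all $j\ge0$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix B.\end{proof}

\begin{lem}\label{lem:lyap}\textbf{\textup{(Lyapunov Functions for Small Sets)}}
On the event of Lemma \ref{lem:graph}, for every $K>0$ there is $\eta(K)>0$, independent of $L$ and of the record, with the following property. Whenever $\hn(\cB)\le\eta(K)$, there is a function $U$ on the visited cells with
\[
U\ge K\one_{\cB},\qquad\hn(U)\le1,\qquad PU\le e^{-\theta}U+1.
\]
\end{lem}
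\begin{proof}See Appendix C.\end{proof}

\section{Trained Grid Based Filtering: The Sharp Threshold}

The function $\cH$ is continuous and strictly increasing, from $\cH(0)=0$ to infinity. The \textit{critical number of samples per cell} $c_*$ is defined by
\[
\cH(c_*)=\cI.
\]
If $\Pi$ is Poisson with mean $b>0$, then $\E\{1/(1+\Pi)\}\le1/b$, so Jensen's inequality gives $\log b\le\E\{\log(1+\Pi)\}\le\log(1+b)$. Since $\int\rho\log\rho\ge0$, we get $\log c\le\cH(c)\le\log(1+c\int\rho^2)$. Therefore
\begin{equation}
\frac{e^{\cI}-1}{\int\rho^2}\le c_*\le e^{\cI}.\label{eq:cstar}
\end{equation}

\subsection{Above the Threshold}

For a labeled tree, let $Z_0,Z_1,\ldots$ be the labels seen by the walk from the root. Averaging over this walk only, define
\[
\Gamma_{k,m}(f)\triangleq\sE_{\mathrm{root}}\Big\{f(Z_m)\prod_{j=k+1}^mg(y_j|Z_j)\Big\},\qquad0\le k<m.
\]
Regarding $\pi_m(f)$ as a function of $y_1^m$, put
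\[
\sA_{k,m}\triangleq\int\big|\Gamma_{k,m}(1)-p(y_{k+1}^m)\big|\,\mathrm dy,\qquad
\sB_m(f)\triangleq\int\big|\Gamma_{0,m}(f)-\Gamma_{0,m}(1)\pi_m(f)\big|\,\mathrm dy.
\]
The first quantity measures how well the tree reproduces the law of the observations after a delay of $k$ steps. The second measures the error of the filter run on the tree. For continuous $f$ with $|f|\le1$, both take values in $[0,2]$ and are continuous in the labels, so Lemma \ref{lem:local} applies to them.

\begin{lem}\label{lem:tree}\textbf{\textup{(Filtering on the Limiting Tree)}}
If $c>c_*$, then on $\cT$, for every continuous $f$,
\[
\lim_{k\to\infty}\sup_{m>k}\E\{\sA_{k,m}\}=0,\qquad\lim_{m\to\infty}\E\{\sB_m(f)\}=0.
\]
\end{lem}
\begin{proof}See Appendix D.\end{proof}

Thus the filter works well when restarted from a cell drawn from $\hn$. At time $t$, it restarts from $\hp_t$ instead. The key step is that what is negligible under $\hn$ is also negligible under $\hp_t$, at all times.

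\begin{lem}\label{lem:deloc}\textbf{\textup{(Time Uniform Delocalization)}}
Let $c>c_*$. For every $\epsilon>0$ there is $\zeta(\epsilon)>0$ such that, for large $L$, with probability at least $1-\epsilon$,
\[
\sup_{t\ge0}\E\{\hp_t(F)\,|\,X_0',\ldots,X_{n-1}'\}\le\epsilon
\]
for all functions $0\le F\le2$ on the visited cells with $\hn(F)\le\zeta(\epsilon)$.
\end{lem}
\begin{proof}See Appendix E.\end{proof}

\begin{thm}\label{thm:above}\textbf{\textup{(Time Uniform Asymptotic Optimality)}}
Let $\phi$ be continuous. For every $c>0$ and every fixed $t$, $\varepsilon_t(\phi)\to0$ in probability. If $c>c_*$, then
\[
\sup_{t\ge0}\varepsilon_t(\phi)\underset{L\to\infty}{\longrightarrow}0\quad\text{in probability}.
\]
\end{thm}
\begin{proof}See Appendix F.\end{proof}

\subsection{Below the Threshold}

The failure appears in the estimate of one fixed function,
\[
\phi_*(x)\triangleq\big(\mathbf C(x)^{-1}\boldsymbol\mu(x),\ \mathbf C(x)^{-1}\big).
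\]
For constant $\mathbf C$, estimating $\phi_*(X_t)$ amounts to estimating $\boldsymbol\mu(X_t)$. If $\boldsymbol\mu$ is also affine, a lower bound on $\varepsilon_t(\phi_*)$ gives one on the error of the state estimate itself.

\begin{lem}\label{lem:lower}\textbf{\textup{(Error, Likelihood \& Path Entropy)}}
Let $Z$ be any finite state Markov chain in $\cZ$, and run \eqref{eq:filter} with its transition matrix and initial law. Put $q(y_1^T)\triangleq\sE\{\prod_{t\le T}g(y_t|Z_t)\}$ and $D_T\triangleq\int p\log(p/q)\,\mathrm dy_1^T$. For every $\delta>0$ there is $C_\delta$, depending only on $\delta$ and $g$, such that
\begin{equation}
D_T\le\delta T+C_\delta\sum_{t=1}^T\varepsilon_t(\phi_*).\label{eq:upper}
\end{equation}
Moreover, for $0<u\le1/2$,
\begin{equation}
D_T\ge uT\big(\cI+\nu(h)-Nu\big)-\log\sum_{z_1^T}\sP(Z_1^T=z_1^T)^{1-u}\,e^{u\sum_th(z_t)}.\label{eq:lower}
\end{equation}
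\end{lem}
\begin{proof}See Appendix G.\end{proof}

\begin{thm}\label{thm:below}\textbf{\textup{(Breakdown after Logarithmic Time)}}
Let $0<c<c_*$, $\beta>1$ and $\epsilon>0$. There is $\delta_0>0$ such that, for large $L$, with probability at least $1-\epsilon$,
\[
\frac1T\sum_{t=1}^T\varepsilon_t(\phi_*)\ge\delta_0\qquad\text{for all }T\ge\frac{\beta\log n}{\cI-\cH(c)}.
\]
\end{thm}
\begin{proof}See Appendix H.\end{proof}

\subsection{Extension: Arbitrary Sparse Matrices}

By Theorem \ref{thm:above} and \eqref{eq:cstar}, for every $c>e^{\cI}$ there are time uniformly optimal filters whose matrices have at most $cL_S$ nonzero entries. The scale $e^{\cI}$ is not peculiar to training by simulation.

\begin{thm}\label{thm:sparse}\textbf{\textup{(Sparsity Barrier)}}
Let $\mathbf C$ be constant and $1\le d<e^{\cI}$. There is $\delta_0>0$, depending only on the model and on $d$, with the following property. Take any $L_S$ points of $\cZ$, any initial law on them, and any column stochastic matrix with at most $d$ nonzero entries per column. The resulting filter satisfies $T^{-1}\sum_{t\le T}\varepsilon_t(\phi_*)\ge\delta_0$ for all positive $T\ge2\log L_S/(\cI-\log d)$.
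\end{thm}
\begin{proof}
At most $L_Sd^T$ paths have positive probability, so $\sum\sP(Z_1^T=z_1^T)^{1-u}\le(L_Sd^T)^u$. Since $h$ is constant, \eqref{eq:lower} gives $D_T\ge u[T(\cI-\log d-Nu)-\log L_S]$. Fix $u\le1/2$ with $0<Nu\le(\cI-\log d)/4$. Then $D_T\ge uT(\cI-\log d)/4$, and \eqref{eq:upper} finishes the proof.
\end{proof}

\section{Analytical Examples}

\subsection{A Nonlinear Autoregression}

The model simulated in \cite{KP} is
\[
X_t=\tanh(1.3X_{t-1})+W_t,\qquad\y_t=X_t^3\one_N+\boldsymbol w_t,
\]
where $W_t$ is a Gaussian truncated to $[-1,1]$ and $\boldsymbol w_t\sim\mathcal N(\mathbf 0,2\mathbf I_N)$. Its transition density is discontinuous, and \cite{KP} verifies conditional regularity only up to a nonvanishing term. On the state space $[-2,2]$, which we rescale, the density is bounded. It is also bounded below for $|x'|\le1-\tanh2.6$. Hence Doeblin's condition holds, and the stationary process satisfies Assumption 1.

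Conditioning reduces entropy, so $I(X_1;\y_1|X_0)\le\cI\le I(X_1;\y_1)$. The average of the coordinates of $\y_1$ is a sufficient statistic with noise variance $2/N$. Since $X_1^6\le64$, the Gaussian capacity bound gives $e^{2\cI}\le1+32N$. The differential entropy of $X_1^3$ given $X_0=x$ is that of $W_1$ plus $\E\{\log(3X_1^2)|X_0=x\}$. This is bounded below uniformly in $x$, because $\kappa$ is bounded. The entropy power inequality then gives $e^{2\cI}\ge1+bN$ for some $b>0$. By \eqref{eq:cstar}, for some $b'>0$,
\[
b'\sqrt N\le c_*\le\sqrt{1+32N}.
\]
The experiments of \cite{KP} use at least $6000$ samples per cell, which exceeds this upper bound for all $N\le10^6$. They suggest that the error does not grow with $N$. Theorem \ref{thm:below} marks a limit of that observation. For any fixed number of samples per cell, adding enough sensors destroys long run optimality.

\subsection{A Memoryless State}

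Let $X_t$ be independent and uniform on $\cZ$, and let $\y_t=X_t+\sigma\boldsymbol u_t$ with standard Gaussian noise. Then $\cI=I(X_1;\y_1)$, and \eqref{eq:cstar} reads $e^{\cI}-1\le c_*\le e^{\cI}$. The optimal filter uses only the latest observation. Yet for $c<c_*$ the trained estimate of $X_t$ stays away from the MMSE estimate. The breakdown is therefore not caused by any instability of the true filter. It comes from the spurious memory which the training record puts into $\bP$.

\section{Conclusion}

A grid based filter trained on $c$ samples per cell is optimal uniformly in time when $\cH(c)>\cI$, and breaks down within logarithmic time when $\cH(c)<\cI$. The training data thus need to match the information delivered by the sensors, and need not determine the transition matrix. The results concern records proportional to the grid size; a longer record can be truncated to this regime. We have not settled the case $c=c_*$, obtained a rate of convergence, or shown that the breakdown cannot occur before the time given in Theorem \ref{thm:below}.

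\section*{Appendix A: Proof of Lemma \ref{lem:local}}

Let $i,i'$ be independent uniform indices. We show that the first $m$ generations of $(\cT(i),\cT(i'))$ converge in law to those of two independent copies of $\cT$. Quantization moves labels by $O(1/L)$, so this gives convergence of the first two moments of $\hn(F)$, and hence the lemma.

Fix an ordered forest of two trees of depth $m$. Each \textit{inner} node $u$, of depth less than $m$, has $D_u\ge1$ children $u1,\ldots,uD_u$. Put $k\triangleq\sum_u(D_u-1)$. Following first children splits the forest into $k+2$ chains. An \textit{assignment} specifies the two root indices and an index $j_w$ for each child $w$ which is not first. The chain beginning at $w$ then receives the indices $j_w+1,j_w+2,\ldots$. Thus an assignment occupies $k+2$ intervals of indices, the $j_w$ included. Call it \textit{valid} if
\begin{itemize}
\item[(a)] each $X_{j_w}'$ lies in the cell of the parent of $w$, and
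\item[(b)] the inner nodes lie in distinct cells, which contain no further samples.
\end{itemize}
Given the record, a valid assignment is realized by $(\cT(i),\cT(i'))$ with probability $n^{-2}\prod_u1/(D_u-1)!$, and these events are disjoint.

Keep only the $(1+o(1))n^{k+2}$ assignments whose intervals are at distance at least $\log^2n$ from each other and from index $0$. For each of them, cover all but $o(n)$ of the remaining indices by blocks of length at most $\sqrt n$, at distance at least $\log^2n$ from each other and from the intervals. We make three estimates, all uniform in the assignment.

First, any $r$ distinct samples have joint density at most $\bk^r$. So the event that (a) holds, while (b) is violated by a node or by an uncovered index, has probability $o(n)L_S^{-k-1}=o(n^{-k})$. Second, by Assumption 1, the intervals and blocks can be replaced by independent stationary pieces at a total variation cost $O(ne^{-a\log^2n})=o(n^{-k})$. Third, let $\cB$ be the union of the cells of the inner nodes. An independent block of length $b$ hits $\cB$ with probability $b\nu(\cB)+O(b^2/L_S^2)$. Hence all blocks miss $\cB$ with probability $e^{-n\nu(\cB)}+o(1)$.

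Let $\rho_L(x)$ and $J_L(x,x')$ be the averages of $\rho(\cdot)$ and $\rho(\cdot)\kappa(x'|\cdot)$ over the cell of $x$. For a bounded test function $\Phi\ge0$ of the labels, the assignments kept contribute
\[
\int\Phi\prod_{\text{roots }o}\rho(x_o)\prod_{\text{inner }u}\bigg[\frac{e^{-c\rho_L(x_u)}}{(D_u-1)!}\,\kappa(x_{u1}|x_u)\prod_{r=2}^{D_u}cJ_L(x_u,x_{ur})\bigg]\mathrm dx+o(1).
\]
Cell averages of a bounded function converge to it boundedly and in measure. So the integral converges to the expectation of $\Phi$ on the event that two independent copies of $\cT$ have the chosen shape. This is a lower bound for every shape and every $\Phi\ge0$. Since the limiting law has total mass one, convergence in law follows.\fin

\section*{Appendix B: Proof of Lemma \ref{lem:graph}}

It suffices to obtain a failure probability bounded by a fixed multiple of $\epsilon$. Constants may depend on $\epsilon$.\medskip

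\noindent\textbf{1. Small sets span few edges.} For a fixed set $\cS$ of $r\ge1$ cells, let $J\triangleq\{i:v_i\in\cS\}$ and $d(\cS)\triangleq|J|$. Let $\inn(\cS)$ be the number of edges with both ends in $\cS$, and put $\lambda\triangleq\bk r/L_S$. Any given value of $J$ has probability at most $\lambda^{|J|}$. If $J$ is a proper subset consisting of $k$ maximal cyclic intervals, then $\inn(\cS)=|J|-k$. Summing over the starting points and lengths of the intervals,
\[
\E\big\{e^{d(\cS)}(2e\lambda)^{-\inn(\cS)}\big\}\le2^{-n}+\sum_{k\ge0}\binom nk(2e\lambda)^k\Big(\sum_{l\ge1}2^{-l}\Big)^k\le e^{Cr}.
\]
There are at most $(eL_S/r)^r$ sets of size $r$. Apply Markov's inequality and a union bound, allowing failure probability $\epsilon2^{-r}$ for size $r$. With probability at least $1-\epsilon$, all nonempty sets satisfy
\begin{equation}
d(\cS)+\big(\inn(\cS)-r\big)\log\frac{L_S}{C_0r}\le C_1r,\qquad C_0\triangleq2e\bk.\label{eq:sparse}
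\end{equation}
If $C_0r>L_S$, then trivially $d(\cS)\le n\le Cr$. Otherwise, \eqref{eq:sparse} gives $d(\cS)\le C_1r$ for the vertex set of a simple cycle, and $d(\cS)\le C_1r+\log L_S$ for that of a simple path. Erasing cycles decomposes any walk into simple cycles and one simple path. This proves (i).\medskip

\noindent\textbf{2. Walks branch often.} Call $v$ \textit{branching} if $d(v)\ge2$, and let $\chi$ be the indicator of the branching cells. We show that, for some $\theta_0,\gamma>0$,
\begin{equation}
\sP\Big(\sum_{i<j}\chi(Z_i)\le\theta_0j\Big)\le Ce^{-\gamma j/4},\qquad j\ge1.\label{eq:branch}
\end{equation}

We have $\E\{\sum_vd(v)^2\}\le n+n^2\bk/L_S$, so $\sum_vd(v)^2\le Cn$ with probability at least $1-\epsilon$. Let $\mathcal F$ be the union of the visited cells. By the Cauchy--Schwarz inequality,
\[
\frac1{L_S}\sum_i\rho_L(X_i')=\sum_vd(v)\nu(v)\le\Big(\sum_vd(v)^2\Big)^{1/2}\Big(\frac{\bk\,\nu(\mathcal F)}{L_S}\Big)^{1/2}.
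\]
The left side tends to $c\int\rho^2>0$ in probability. We may therefore restrict attention to the event $\nu(\mathcal F)\ge2a_0$, for some constant $a_0>0$.

Consider a simple path with $1\le j\le\sqrt n$ edges and $k$ branching interior vertices. Cut it at these vertices. Each of the $k+1$ pieces follows a cyclic interval of the record. At a cut, the next interval either starts at the index where the previous one ends, or \textit{jumps} to another index in the same cell. Since the path is simple, the intervals are otherwise disjoint. Given the lengths of the pieces and the positions of the $s$ jumps, there are at most $n^{s+1}$ choices of intervals.

Fix such a choice, and let $\mathcal F'$ be the union of the cells visited by indices outside the intervals. The intervals contain at most $2\sqrt n$ indices, so $\nu(\mathcal F)\ge2a_0$ implies $\nu(\mathcal F')\ge a_0$ for large $L$. For the choice to describe a path as above, the two samples at each jump must share a cell, and all samples interior to the intervals must avoid $\mathcal F'$.

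In the joint density $\rho(x_0)\prod_{i\ge1}\kappa(x_i|x_{i-1})$, bound by $\bk$ the factors with indices $i$ and $i+1$, for every endpoint $i$ of an interval. This costs a factor of at most $\bk^{4(k+1)}$. Under the probability density that remains, the endpoints, the interiors and the outside samples are independent. The endpoints are uniform, so the jumps have probability $L_S^{-s}$. Each interior is a Markov chain with kernel $\mathcal K$, possibly restarted once at index $0$. By Assumption 1, for some $\gamma>0$, such a chain avoids a given set of $\nu$-measure at least $a_0$ for $l$ steps with probability at most $Ce^{-2\gamma l}$. Hence, on our event, the expected number of paths with given lengths of the pieces is at most
\[
\sum_{s=0}^k\binom ksn^{s+1}L_S^{-s}C^{k+1}e^{-2\gamma j}\le nC^{k+1}e^{-2\gamma j}.
\]

A simple cycle of length $j\le\sqrt n$ contains at least one jump. If it has $k$ branching vertices and $s$ jumps, it has $k$ pieces and at most $n^s$ choices of intervals. The same argument gives the bound $C^ke^{-2\gamma j}$. Now sum over $k$ and over the lengths of the pieces, and use Markov's inequality. For a sufficiently small constant $z\in(0,1)$, outside a further event of probability $2\epsilon$,
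\begin{equation}
\sum_{\text{paths}}z^{k+1}e^{\gamma j}\le n,\qquad\sum_{\text{cycles}}z^ke^{\gamma j}<1.\label{eq:count}
\end{equation}
The sums run over simple paths and cycles with $1\le j\le\sqrt n$.

Put $\theta_1\triangleq\gamma/\log(1/z)$. By \eqref{eq:count}, each such cycle has $k\ge\theta_1j$. Take a walk $z_0,\ldots,z_j$ with $1\le j\le\sqrt n$ and $\sum_{i<j}\chi(z_i)\le\theta_1j/4$. Its erased cycles have total length at most $j/4$. The remaining path starts at $z_0$ and contributes at least $ze^{\gamma j/2}$ to the first sum in \eqref{eq:count}. So at most $ne^{-\gamma j/2}/z$ cells can start such a walk. Since $\sum_vd(v)^2\le Cn$, these cells have $\hn$-measure at most $Ce^{-\gamma j/4}$.

For $j=\lfloor\sqrt n\rfloor$ and large $L$, there is no such cell. Cutting longer walks into pieces of this length shows that they all satisfy $\sum_{i<j}\chi(z_i)>\theta_1j/8$. This proves \eqref{eq:branch} with $\theta_0\triangleq\theta_1/8$.\medskip

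\noindent\textbf{3. Walks which branch leave small sets.} Choose $\tau>0$ with $1+7\tau^2<(1+\tau)^{\theta_0}$. Let $\cS$ be a set of visited cells with $\hn(\cS)\le\eta_0$. Every $\cS'\subseteq\cS$ has at most $\eta_0n$ cells. If $\eta_0$ is small enough, \eqref{eq:sparse} gives $\inn(\cS')\le(1+\tau)|\cS'|$. Since $d-1\ge d\chi/2$,
\[
\sP(Z_0\in\cS',Z_1\notin\cS')=\frac{d(\cS')-\inn(\cS')}n\ge\hn\big(\one_{\cS'}(\chi/2-\tau)\big).
\]
We continue as in the proof of Cheeger's inequality. Let $f\ge0$ be supported in $\cS$, with $\hn(f^2)=1$. Write $f_i\triangleq f(Z_i)$ and $\Delta\triangleq(\sE\{(f_0-f_1)^2\})^{1/2}$. Integrating over the level sets of $f^2$, and using stationarity,
\[
\tfrac12\hn(f^2\chi)-\tau\le\sE\{(f_0^2-f_1^2)^+\}=\tfrac12\sE\{|f_0^2-f_1^2|\}\le\Delta.
\]
Consequently,
\[
\sE\{f_0f_1(1+\tau\chi(Z_0))\}\le1-\frac{\Delta^2}2+\tau\big(\hn(f^2\chi)+\Delta\big)\le1-\frac{\Delta^2}2+3\tau\Delta+2\tau^2\le1+7\tau^2.
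\]
The operator $A\triangleq\one_{\cS}(1+\tau\chi)P\one_{\cS}$ on $\mathcal L_2(\hn)$ has nonnegative entries, so $w(A)\le1+7\tau^2$. By Berger's inequality, for $j\ge1$,
\[
\sE\Big\{\one_{\{Z_0,\ldots,Z_j\in\cS\}}(1+\tau)^{\sum_{i<j}\chi(Z_i)}\Big\}=\langle1,A^j1\rangle\le(1+7\tau^2)^j.
\]
Together with \eqref{eq:branch}, this bounds the probability in (ii) by $Ce^{-\gamma j/4}+[(1+7\tau^2)(1+\tau)^{-\theta_0}]^j$.\fin

\section*{Appendix C: Proof of Lemma \ref{lem:lyap}}

Let $C_2\triangleq\sqrt C/(1-e^{-\theta})$, with $C$ from Lemma \ref{lem:graph}. Choose $\eta=\eta(K)$ such that $\eta+e^\theta C_2K\sqrt\eta\le\eta_0$. Define
\[
U_0\triangleq K\one_{\cB},\qquad U_{i+1}\triangleq K\one_{\cB}+(e^\theta PU_i-1)^+.
\]
This sequence is nondecreasing. We claim that $\hn(U_i)\le C_2K\sqrt\eta$ for all $i$. The claim is clear for $i=0$. If it holds for $i$, then $\cS\triangleq\{U_{i+1}>0\}$ contains $\cB$ and satisfies $\hn(\cS)\le\eta+e^\theta\hn(U_i)\le\eta_0$. For every $l\le i$ we have $U_{l+1}\le K\one_{\cB}+e^\theta\one_{\cS}PU_l$. Iterating, and using Lemma \ref{lem:graph}(ii),
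\[
\hn(U_{i+1})\le K\sum_{j\ge0}e^{\theta j}\,\sP(Z_0,\ldots,Z_j\in\cS,\ Z_j\in\cB)\le K\sum_{j\ge0}e^{\theta j}\sqrt{\eta\,Ce^{-4\theta j}}=C_2K\sqrt\eta.
\]
This proves the claim. The limit $U$ satisfies $\hn(U)\le1$, so it is finite. It also satisfies $U\ge K\one_{\cB}$ and $e^\theta PU\le U+1$.\fin

\section*{Appendix D: Proof of Lemma \ref{lem:tree}}

We compare two laws. Under $\mathcal P_0$, the tree $\cT$ and the stationary observation process are independent. Under $\mathcal P_1$, we draw $\cT$ and a walk $u_0,u_1,\ldots$ from its root, called the \textit{spine}. We then generate the observations from the labels $X_j$ of the spine. Thus $(X,\y)$ is the original system under $\mathcal P_1$. Write $D_u$ for the number of children of $u$.

For a node $w$ of depth $m$ with ancestors $w_0,\ldots,w_m=w$, put
\[
a_w\triangleq\frac1{p(\y_1^m)}\prod_{j=1}^m\frac{g(\y_j|x_{w_j})}{D_{w_{j-1}}},\qquad W_m\triangleq\sum_{|w|=m}a_w=\frac{\Gamma_{0,m}(1)}{p(\y_1^m)}.
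\]
Let $\mathscr F_m$ be generated by the first $m$ generations and by $\y_1^m$. For nonnegative $\mathscr F_m$-measurable variables $F_w$,
\begin{equation}
\E_0\Big\{\sum_{|w|=m}a_wF_w\Big\}=\E_1\{F_{u_m}\}.\label{eq:spine}
\end{equation}
In particular, $W_m$ is the density of $\mathcal P_1$ with respect to $\mathcal P_0$ on $\mathscr F_m$, and is a $\mathcal P_0$-martingale.

For a node $u$ of depth $k\le m$, let $S_{u,m}$ be the sum of $a_w$ over its descendants of depth $m$. Let $\mathscr S$ be generated by the spine, its labels, its numbers of children, and the observations. Given $\mathscr S$, the subtrees which leave the spine have their unconditioned law. Splitting according to the point of departure,
\[
\E_1\{S_{u_k,m}|\mathscr S\}\le\sum_{j=k}^ma_{u_j}R_{j,m},\qquad R_{j,m}\triangleq\frac{p(\y_{j+1}^m|X_j)}{p(\y_{j+1}^m|\Y_j)},\quad R_{m,m}\triangleq1.
\]
Let $p_*$ be the density of $\y_{j+1}^m$ when $X_{j+1}$ is uniform. Then $p(y|X_j)\le\bk p_*(y)$ and $\E_1\{p(y|X_j)|\Y_j\}=p(y|\Y_j)$. Hence
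\[
\E_1\{R_{j,m}\}=\E_1\Big\{\int\frac{p(y|X_j)^2}{p(y|\Y_j)}\,\mathrm dy\Big\}\le\bk.
\]
The ergodic theorem and the Shannon--McMillan--Breiman theorem give $j^{-1}\log a_{u_j}\to\cI-\cH(c)<0$, almost surely under $\mathcal P_1$. So $\Theta\triangleq\sup_je^{\delta j}a_{u_j}$ is almost surely finite for some $\delta>0$, and
\[
\E_1\{S_{u_k,m}|\mathscr S\}\le\Theta\sum_{j=k}^me^{-\delta j}R_{j,m}.
\]
The last sum has mean at most $Ce^{-\delta k}$. Two conclusions follow from the conditional Markov inequality. First, $W_m=S_{u_0,m}$ is tight under $\mathcal P_1$. By \eqref{eq:spine}, it is then uniformly integrable under $\mathcal P_0$, and so converges in $\mathcal L_1(\mathcal P_0)$. Second, for each $\eta>0$,
\begin{equation}
\epsilon_k(\eta)\triangleq\sup_{m\ge k}\E_0\Big\{\sum_{|u|=k}S_{u,m}\one_{\{S_{u,m}>\eta\}}\Big\}=\sup_{m\ge k}\mathcal P_1(S_{u_k,m}>\eta)\underset{k\to\infty}{\longrightarrow}0.\label{eq:small}
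\end{equation}

For the first assertion of the lemma, note that $\Gamma_{k,m}(1)/p(\y_{k+1}^m)=\E_0\{W_m|\cT,\y_{k+1}^m\}$. Given $\cT$, the variable $W_j$ is a probability density which depends only on $\y_1^j$. So \eqref{eq:mix} gives, for $j\le k<m$,
\[
\E\{\sA_{k,m}\}\le\E_0\{|W_m-W_j|\}+Ce^{-a(k-j)}.
\]
Taking $j=\lfloor k/2\rfloor$ proves the assertion.

For the second, assume $|f|\le1/2$. For $|u|=k$, let $S_u'$ be the sum of $a_w(f(x_w)-\pi_m(f))$ over the descendants of $u$ of depth $m$. Then $|S_u'|\le S_{u,m}$ and $\E\{\sB_m(f)\}=\E_0\{|\sum_uS_u'|\}$. Let $\mathscr G$ be generated by the first $k$ generations and all the observations. Under $\mathcal P_0$, the pairs $(S_u',S_{u,m})$ are independent given $\mathscr G$. Truncate each $S_u'$ on the event $S_{u,m}>\eta$. The truncated sum has mean conditional variance at most $\eta\E_0\{W_m\}=\eta$. Therefore
\[
\E\{\sB_m(f)\}\le2\epsilon_k(\eta)+\sqrt\eta+\E_0\Big\{\sum_{|u|=k}\big|\E_0\{S_u'|\mathscr G\}\big|\Big\}.
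\]
The last term equals $\E\{|\E\{f(X_m)|X_k,\Y_m\}-\pi_m(f)|\}$ in the original system. For fixed $k$, it tends to zero as $m\to\infty$. This follows from Theorem \ref{thm:vH}, applied given $(X_k,\y_1^k)$ to the initial laws $\mathcal K(\cdot|X_k)$ and $\pi_k\mathcal K$. Now let $k\to\infty$, using \eqref{eq:small}, and then let $\eta\to0$.\fin

\section*{Appendix E: Proof of Lemma \ref{lem:deloc}}

Work on the event of Lemma \ref{lem:graph} with failure probability $\epsilon/2$. Expectations involving observations are conditional on the record. The unnormalized filter $\sigma_t\triangleq\bE_t/p(\y_1^t)$ satisfies
\begin{equation}
\E\{\sigma_{t+1}(f)|\Y_t\}=\sigma_t(Pf).\label{eq:mart}
\end{equation}
Fix $R\ge2$ with $e^{-\theta}+2/R\le e^{-\theta/2}$. We first find a set of cells whose unnormalized mass decays at rate at most $\theta/4$. We then compare it with the mass of a Lyapunov function, which decays at rate $\theta/2$ as long as it is relatively large.\medskip

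\noindent\textbf{1. A set which sustains its likelihood.} Let $\delta\in(0,1/4)$ be a constant fixed below. Choose $K\ge2R$ with $K(1-e^{-\theta})\ge1/\delta$. By Lemma \ref{lem:tree}, choose $k\ge1$ such that $\sup_m\E\{\sA_{k,m}\}<\delta\eta(K)$ on $\cT$, and such that the bound in \eqref{eq:mix} is at most $\delta$. Choose $m\ge k/\delta$ with $e^{-\theta m}\le\delta$.

By Lemma \ref{lem:local}, with probability tending to one, $\hn(\sA_{k,m}>\delta)\le\eta(K)$. Let $U$ be the function given by Lemma \ref{lem:lyap} for the set $\{\sA_{k,m}>\delta\}$, and let $\cG\triangleq\{U<K\}$. Since $P^mU\le e^{-\theta m}U+1/(1-e^{-\theta})$, every $v\in\cG$ satisfies
\begin{equation}
\sA_{k,m}(v)\le\delta,\qquad\sP_v(Z_m\notin\cG)\le P^mU(v)/K\le2\delta.\label{eq:core}
\end{equation}
For $s\ge0$ and $v\in\cG$, evaluate $\Gamma$ on the tree of $v$ and on the observations $\y_{s+1}^{s+m}$, and put
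\[
\xi_s(v)\triangleq\frac{\Gamma_{0,m}(\one_{\cG})}{p(\y_{s+1}^{s+m}|\Y_s)},\qquad\xi_s'(v)\triangleq\frac{\Gamma_{k,m}(\one_{\cG})}{p(\y_{s+k+1}^{s+m}|\Y_s)}.
\]
By \eqref{eq:g} and \eqref{eq:core},
\begin{equation}
|\log\xi_s(v)|\le\log2+2\sum_{j=1}^m\ell(\y_{s+j}),\qquad\xi_s(v)\ge\xi_s'(v)\,e^{-2\sum_{j=1}^k\ell(\y_{s+j})}.\label{eq:xi}
\end{equation}
By \eqref{eq:mix} and \eqref{eq:core}, $\E\{|\xi_s'(v)-1|\,|\,\Y_s\}\le4\delta$. So $\xi_s'(v)<1/2$ has conditional probability at most $8\delta$. On that event use the first bound of \eqref{eq:xi} and the Cauchy--Schwarz inequality, and elsewhere use the second bound. This gives
\[
\E\{-\log\xi_s(v)|\Y_s\}\le Ck+Cm\sqrt\delta\le C_3m\sqrt\delta,
\]
where $C_3$ depends only on $g$. We fix $\delta$ such that $C_3\sqrt\delta\le\theta/8$.

By \eqref{eq:g} and \eqref{eq:xi}, $|\log\xi_s(v)|$ has a conditional exponential moment, bounded uniformly in $s$, $v$ and $L$. Since $e^x\le1+x+x^2e^{|x|}$, every sufficiently small $\alpha\in(0,1]$, independently of $L$, satisfies
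\[
\E\{\xi_s(v)^{-\alpha}|\Y_s\}\le e^{\alpha\theta m/4}.
\]
Now $\sigma_{s+m}(\cG)\ge\sum_{v\in\cG}\sigma_s(v)\xi_s(v)$. By convexity of $x^{-\alpha}$,
\[
\E\{\sigma_{s+m}(\cG)^{-\alpha}|\Y_s\}\le e^{\alpha\theta m/4}\sigma_s(\cG)^{-\alpha}.
\]
Iterate this over blocks of length $m$. In the last, incomplete block use $\sigma_j(1)\ge e^{-2\ell(\y_j)}\sigma_{j-1}(1)$. For a fixed small $\alpha$ we obtain
\begin{equation}
\E\{\sigma_t(1)^{-\alpha}|\Y_s\}\le Ce^{\alpha\theta(t-s)/4}\sigma_s(\cG)^{-\alpha},\qquad t\ge s.\label{eq:neg}
\end{equation}

\noindent\textbf{2. Excursions of the filter.} Let $K'>0$ be arbitrary and $\hn(\cB)\le\eta(K')$. Let $U'$ be given by Lemma \ref{lem:lyap} for $\cB$ and $K'$, and put $V\triangleq U+U'$. Then $PV\le e^{-\theta}V+2$ and $\hp_0(V)\le R$. For $t\ge1$, the events
\[
\Omega_{s,t}\triangleq\{\hp_s(V)\le R,\ \text{and }\hp_j(V)>R\text{ for }s<j<t\},\qquad0\le s<t,
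\]
form a partition. The choice of $R$ gives $\sigma_j(PV)\le e^{-\theta/2}\max\{\sigma_j(V),R\sigma_j(1)\}$. Applying \eqref{eq:mart} repeatedly,
\[
\E\Big\{\frac{\sigma_t(V)}{\sigma_s(1)}\one_{\Omega_{s,t}}\Big\}\le Re^{-\theta(t-s)/2}.
\]
If $\hp_s(V)\le R$, then $\hp_s(\cG)\ge1-R/K\ge1/2$. So \eqref{eq:neg} gives
\[
\E\Big\{\Big(\frac{\sigma_s(1)}{\sigma_t(1)}\Big)^\alpha\one_{\Omega_{s,t}}\Big\}\le Ce^{\alpha\theta(t-s)/4}.
\]
The product of the two ratios is $\hp_t(V)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\{\hp_t(V)^{\alpha/2}\one_{\Omega_{s,t}}\}\le Ce^{-\alpha\theta(t-s)/8}.
\]
Summing over $s$ gives $\sup_t\E\{\hp_t(V)^{\alpha/2}\}\le C_4$, where $\alpha$ and $C_4$ do not depend on $K'$ or $\cB$. Since $\hp_t(\cB)\le\min\{1,\hp_t(V)/K'\}$,
\[
\sup_t\E\{\hp_t(\cB)\}\le C_4(K')^{-\alpha/2}.
\]
Choose $K'$ to make this at most $\epsilon/4$. The lemma follows with $\cB\triangleq\{F>\epsilon/2\}$ and $\zeta(\epsilon)\triangleq\epsilon\eta(K')/2$.\fin

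\section*{Appendix F: Proof of Theorem \ref{thm:above}}

It is enough to treat a continuous scalar $f$ with $|f|\le1$. For fixed $t$ and $y_1^t$, Lemma \ref{lem:local} gives
\[
\sum_v\bE_t(v)f(v)=\sE\Big\{f(Z_t)\prod_{j\le t}g(y_j|Z_j)\Big\}\longrightarrow p(y_1^t)\pi_t(f)
\]
in probability, and likewise with $1$ in place of $f$. Bounded convergence proves the first assertion.

Let $c>c_*$ and $\epsilon\in(0,1)$. Choose $k$ such that $\sup_m\E\{\sA_{k,m}\}<\zeta(\epsilon)$ on $\cT$, and such that the bound in \eqref{eq:mix} is at most $\epsilon$. Choose $b\in(0,1)$ such that $\exp(-2\sum_{j\le k}\ell(\y_j))\ge2b$ with probability at least $1-\epsilon$. Write $\pi_{s,t}(f)\triangleq\E\{f(X_t)|\y_{s+1}^t\}$, and choose $m>k$ such that
\[
\E\{\sB_m(f)\}<\zeta(\epsilon b)\ \text{ on }\cT,\qquad\sup_{t\ge m}\E\{|\pi_{t-m,t}(f)-\pi_t(f)|\}\le\epsilon.
\]
The first requirement can be met by Lemma \ref{lem:tree}. The second can be met because, in the two sided stationary system, $\E\{f(X_0)|\y_{1-m}^0\}$ is a bounded martingale in $m$.

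By Lemmata \ref{lem:local} and \ref{lem:deloc}, with probability at least $1-2\epsilon-o(1)$ the record is such that, conditionally on it,
\[
\sup_s\E\{\hp_s(\sA_{k,m})\}\le\epsilon,\qquad\sup_s\E\{\hp_s(\sB_m(f))\}\le\epsilon b.
\]
Fix such a record. Let $t\ge m$ and $s\triangleq t-m$. Evaluate $\Gamma$ on $\y_{s+1}^t$, as a function of the starting cell. Then $|\hp_t(f)-\pi_{s,t}(f)|\le\mathsf N/\mathsf D$, where
\[
\mathsf N\triangleq\frac{\hp_s\big(|\Gamma_{0,m}(f)-\Gamma_{0,m}(1)\pi_{s,t}(f)|\big)}{p(\y_{s+1}^t|\Y_s)},\qquad\mathsf D\triangleq\frac{\hp_s(\Gamma_{0,m}(1))}{p(\y_{s+1}^t|\Y_s)}.
\]
Here $\E\{\mathsf N\}=\E\{\hp_s(\sB_m(f))\}\le\epsilon b$. As in \eqref{eq:xi},
\[
\mathsf D\ge\mathsf D'e^{-2\sum_{j=1}^k\ell(\y_{s+j})},\qquad\mathsf D'\triangleq\frac{\hp_s(\Gamma_{k,m}(1))}{p(\y_{s+k+1}^t|\Y_s)},\qquad\E\{|\mathsf D'-1|\}\le2\epsilon.
\]
So $\mathsf D<b$ has probability at most $5\epsilon$. Therefore $\E\{|\hp_t(f)-\pi_{s,t}(f)|\}\le11\epsilon$, and $\varepsilon_t(f)\le12\epsilon$ for all $t\ge m$. The finitely many times $t<m$ are covered by the first assertion.\fin

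\section*{Appendix G: Proof of Lemma \ref{lem:lower}}

For a law $\lambda$ on $\cZ$, let $g_\lambda(y)\triangleq\int g(y|x)\lambda(\mathrm dx)$, and let $\lambda^y$ be its Bayes update. Define
\[
D(\lambda,\lambda')\triangleq\int g_\lambda\log\frac{g_\lambda}{g_{\lambda'}}\,\mathrm dy,\qquad J(\lambda,\lambda')\triangleq\int g_\lambda(y)\,\|\lambda^y(\phi_*)-(\lambda')^y(\phi_*)\|\,\mathrm dy.
\]
By \eqref{eq:g}, both are continuous on the weakly compact set of pairs of laws. We have
\[
\nabla\log g_\lambda(y)=\lambda^y(\mathbf C^{-1}\boldsymbol\mu)-\lambda^y(\mathbf C^{-1})y.
\]
So $J=0$ implies $g_\lambda=g_{\lambda'}$, and hence $D=0$. By compactness, $D\le\delta+C_\delta J$. Apply this to the exact and approximate one step predictors at each time. The chain rule for relative entropy then gives \eqref{eq:upper}.

Next, by Jensen's inequality and \eqref{eq:I},
\[
\log\int q^{1-u}\ge\int p\log\frac{q^{1-u}}p=-(1-u)D_T-u\int p\log p\ge-D_T+uT(\cI+\nu(h)).
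\]
Since $x^{1-u}$ is subadditive, $q^{1-u}\le\sum_{z_1^T}\sP(Z_1^T=z_1^T)^{1-u}\prod_tg(y_t|z_t)^{1-u}$. Finally, for $u\le1/2$,
\[
\int g(y|z)^{1-u}\,\mathrm dy=\det(2\pi\mathbf C(z))^{u/2}(1-u)^{-N/2}\le e^{uh(z)+Nu^2}.
\]
Combining these bounds proves \eqref{eq:lower}.\fin

\section*{Appendix H: Proof of Theorem \ref{thm:below}}

Work on the event of Lemma \ref{lem:graph} with failure probability $\epsilon/2$. A path $z_1^T$ of positive probability has probability at least $n^{-1}\prod_td(z_t)^{-1}$. So \eqref{eq:lower} gives
\begin{equation}
D_T\ge uT(\cI+\nu(h)-Nu)-u\log n-\log\sE\big\{e^{u\sum_{t=1}^T(\log d+h)(Z_t)}\big\}.\label{eq:start}
\end{equation}
We need a bound on the last term for all $T$, which rules out any gain from atypical parts of the graph.

Let $\delta>0$ and $\bar H\triangleq\cH(c)+\nu(h)$. For $r>0$ we have $\log d\le\min\{\log d,r\}+e^{-r}d$. By Lemma \ref{lem:graph}(i), we can fix $r$ such that the bounded function $\psi\triangleq\min\{\log d,r\}+h$ satisfies
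\begin{equation}
\sum_{t=1}^T(\log d+h)(Z_t)\le\sum_{t=1}^T\psi(Z_t)+\delta(T+\log n).\label{eq:trunc}
\end{equation}
Put $A\triangleq r+\|h\|_\infty+|\bar H|$ and $R\triangleq4A/(\theta\delta)$. Choose $K$ such that $e^{-\theta}x+1+R\le e^{-\theta/2}(x+R)$ for all $x\ge K$.

Let $\bar\psi\triangleq m^{-1}\sum_{i<m}P^i\psi$. This is a bounded local function as in Lemma \ref{lem:local}. On $\cT$, Jensen's inequality and the ergodic theorem along the walk give $\E\{(\bar\psi-\bar H)^+\}\to0$ as $m\to\infty$. Fix $m$ making this mean smaller than $\delta\eta(K)$. Then, with probability tending to one, $\cB\triangleq\{\bar\psi>\bar H+\delta\}$ satisfies $\hn(\cB)\le\eta(K)$.

Take $U$ from Lemma \ref{lem:lyap} and put $V\triangleq U+R$. Then $V\ge R$, $\hn(V)\le R+1$ and $PV\le(1+1/R)e^{-\theta\one_{\cB}/2}V$. Iterating this inequality, the occupation time $O_T\triangleq\sum_{t=1}^T\one_{\cB}(Z_t)$ satisfies
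\[
\sE\{e^{\theta O_T/2}\}\le(1+1/R)^{T+1}\le e^{2T/R}.
\]
If $4uA\le\theta$, Jensen's inequality yields $\sE\{e^{2uAO_T}\}\le e^{2u\delta T}$.

Next, $\psi-\bar\psi=F-PF$, where $F\triangleq m^{-1}\sum_{i<m}\sum_{j<i}P^j\psi$ and $\|F\|_\infty\le mA$. Hence
\begin{equation}
\sum_{t=1}^T\psi(Z_t)\le T(\bar H+\delta)+AO_T+\mathcal M_T+2mA,\qquad\mathcal M_T\triangleq\sum_{t=1}^T\big(F(Z_{t+1})-PF(Z_t)\big).\label{eq:poisson}
\end{equation}
The process $\mathcal M_T$ is a martingale with increments bounded by $2mA$, so $\sE\{e^{2u\mathcal M_T}\}\le e^{8u^2m^2A^2T}$. Fix $u\in(0,1/2]$ with $4uA\le\theta$, $4um^2A^2\le\delta$ and $Nu\le\delta$. By \eqref{eq:trunc}, \eqref{eq:poisson} and the Cauchy--Schwarz inequality,
\[
\log\sE\big\{e^{u\sum_{t=1}^T(\log d+h)(Z_t)}\big\}\le u\big[T(\bar H+4\delta)+\delta\log n+2mA\big].
\]
Substituting in \eqref{eq:start}, for all $T\ge1$,
\[
D_T\ge u\big[T(\cI-\cH(c)-5\delta)-(1+\delta)\log n-2mA\big].
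\]
Choose $\delta$ at the outset so that $(\cI-\cH(c))(1-(1+\delta)/\beta)\ge7\delta$. Then, for large $L$, we have $D_T\ge u\delta T$ for every $T\ge\beta\log n/(\cI-\cH(c))$. Applying \eqref{eq:upper} with $u\delta/2$ in place of $\delta$ completes the proof.\fin

\end{document}
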